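\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eb}{\bar{\mathbf{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nt}{\widetilde N}
\newcommand{\Hh}{\widehat H}
\newcommand{\mh}{\widehat m}

\title{The Optimal Length of Honest Confidence Intervals\\ under the Majority Rule in General Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

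\begin{abstract}
Multi-source studies often target the prevailing value of a parameter, the one shared by more than half of the sites. We ask how short a uniformly valid confidence interval for it can be. There are $L$ sites with $n$ i.i.d.\ observations each. The distributions at the $k$ outlying sites are unrestricted, and no normal approximation is used. We treat every linear functional of every dominated convex model. Let $\omega_N(s)$ be the largest change of the functional between two distributions whose samples of size $N$ are within total variation distance $s$. For $L^{1/2+\gamma}\le k\le(1/2-\gamma)L$, with any fixed $\gamma>0$, the optimal length has order $\omega_N(\sqrt{k/L})$ with $N=n\min\{n,\log L\}$, whereas the optimal estimation error has order $\omega_N(k/L)$. When all sites agree, the optimal length is that of a single sample of size $n\sqrt L$. For the intermediate values of $k$ we determine it within a factor $\log(e+k)$. One interval attains all of these lengths without knowing $k$, and it has finite-sample coverage under the bare majority rule for every $n\ge6$. It is built from a vote whose expectation lies in $[0,1]$ at any site, yet which resolves differences that no test at a single site can detect. We apply the theory to means with finite variance, densities and average treatment effects.
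\end{abstract}

\noindent{\bf Keywords:} Adaptive Inference; Federated Meta-Learning; Majority Rule; Modulus of Continuity; Multi-source Data.

\section{Introduction}

A study that combines hospitals, cohorts or trials must allow for some of them to differ from the rest, usually without knowing which ones. Guo, Li, Han and Cai \cite{rifl} proposed to target the \emph{prevailing model}, shared by a majority of the sites. Their RIFL confidence interval (CI) does not require the sites to be classified correctly. Its theory starts from asymptotically normal local estimators and keeps the number $L$ of sites fixed. It identifies the length of the CI in one situation, where the majority is as small as possible and all other sites are far from it. This leaves a basic question open. \emph{How short can a valid interval be, and how much does it gain from additional sites?}

If every site reports a Gaussian variable with the same known variance, an answer is available through deconvolution \cite{wcg}. Deconvolution needs the exact noise distribution at every site, including the outlying sites, about which the analyst knows least. In a nonparametric model the situation is different: Example \ref{ex} shows that an interval computed from the site averages gains nothing from a growing $L$.

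This paper answers the question for linear functionals of general convex models. About an outlying site we assume only that its $n$ observations are i.i.d. For a functional $\theta$ on a model $\cP$, define
\begin{equation}\label{eq:omega}
\omega_N(s)=\sup\big\{\theta(Q)-\theta(P):\ P,Q\in\cP,\ \TV(P^{\otimes N},Q^{\otimes N})\le s\big\},
\end{equation}
with $N$ rounded up to an integer. The accuracy of an ordinary sample of size $N$ has order $\omega_N(1/2)$ \cite{dl,pw}. Among intervals that are valid under the majority rule, the optimal length in the presence of $k$ outlying sites has order
\begin{equation}\label{eq:main}
\begin{cases}
\omega_{n\sqrt L}(1/2), & k=0,\\[2pt]
\omega_{n\min\{n,\log L\}}\big(\sqrt{k/L}\,\big), & L^{1/2+\gamma}\le k\le(1/2-\gamma)L.
\end{cases}
\end{equation}
The constants do not depend on the model, the functional, $n$, $L$ or $k$; see Theorem \ref{thm:main}. In the second regime the optimal estimation error is given by the same formula with $k/L$ in place of $\sqrt{k/L}$. Thus, in every such model, uniform validity costs a square root of the outlying fraction. For $0<k<L^{1/2+\gamma}$ our bounds match within a factor $\log(e+k)$. For means with finite variance they match up to constants there as well.

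Attaining \eqref{eq:main} requires discounting sites whose distributions are at Hellinger distance much less than $n^{-1/2}$ from the majority. No selection rule can do this, because no test at one site has power at that distance. We replace the binary vote by a real-valued one whose \emph{expectation} behaves like the acceptance probability of a test with a larger sample. The vote is noisy, but the noise averages out over sites.

\subsection{Related literature}

Uniformly valid inference under the majority rule was developed for invalid instruments in \cite{guo} and for multi-source data in \cite{rifl}. We take the formulation from \cite{rifl} and the search over candidate values from \cite{guo}.

The closest optimality result is that of Wang, Chai and Gao \cite{wcg}. In Efron's Gaussian two-groups model with $L$ observations, known variance $\sigma^2$ and outlying fraction $\eps$, they obtain the optimal adaptive length $\sigma\{L^{-1/4}+\sqrt{\eps/(1\vee\log(eL\eps^2))}\}$. The corresponding estimation rate is in \cite{kg}, and estimation with other known noise distributions is studied in \cite{dikl}. The rate $L^{-1/4}$ and the passage from $\eps$ to $\sqrt\eps$ in the Gaussian case are due to \cite{wcg}. We show that both are instances of general laws, which need neither a location structure nor any model for the outlying sites. Our theorem does not contain theirs, which has the exact logarithm near $\eps=L^{-1/2}$. The notion of adaptation is that of \cite{cl}; for Huber contamination see \cite{lg,dgkl}.

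Work on contaminated batches and tasks \cite{qv,tla} allows the bad sources to supply arbitrary data. The estimation error is then at least of order $\omega_n(\eps)$, however many sources there are. A source that holds a random sample from another population is more constrained, and we exploit this. The quantity $n\min\{n,\log L\}$ is known from the estimation of a population of binomial parameters \cite{tkv,vkvk}.

Three technical ideas come from elsewhere. The duality between moduli of continuity and estimators that are sample averages follows \cite{dl,jn,pw}. Our vote was suggested by the quantum mean estimation algorithm of Kothari and O'Donnell \cite{ko} (see also \cite{belovs}), read through the polynomial method \cite{beals}. We use their complex phases, but our statistic and its analysis are classical. The degree bound in Lemma \ref{lem:growth} is a form of Baran's formula for the extremal function of a simplex \cite{baran}.

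\subsection{Paper organization and notations}

Section \ref{sec:form} formulates the problem, Section \ref{sec:method} constructs the interval, and Section \ref{sec:theory} states the theory. Section \ref{sec:app} gives three applications. The proofs are in the appendix.

We fix $\alpha\in(0,1/5]$ and $\gamma\in(0,1/4]$. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ are positive and depend only on $\alpha$ and $\gamma$. We write $\clip_M(x)=\max\{-M,\min\{x,M\}\}$, $x_+=\max\{x,0\}$ and $\ii=\sqrt{-1}$. The length of a set is its diameter. Finally,
\[
\eps_k=(k+1)/L,\qquad N_k=n\min\{n,\log(e+k)\}.
\]

\section{Formulation and Statistical Inference Challenges}\label{sec:form}

\subsection{Model assumptions}

The $L$ sites are independent, and site $l$ holds $n$ i.i.d.\ observations from $P^{(l)}$. A model $\cP$ and a functional $\theta:\cP\to\mathbb R$ are given. The functional is linear, meaning affine on every segment $[P,Q]$ contained in $\cP$.

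\begin{Assumption}[Majority rule]\label{as:maj}
There are $\theta^*\in\mathbb R$ and a set $\cV$ of more than $L/2$ sites such that $P^{(l)}\in\cP$ and $\theta(P^{(l)})=\theta^*$ for all $l\in\cV$.
\end{Assumption}

The sites in $\cV$ are \emph{prevailing} and may have different distributions. The others are \emph{outlying}, and their distributions need not lie in $\cP$. For $k<L/2$, let $\cM_k$ be the set of configurations $(P^{(1)},\dots,P^{(L)})$ satisfying Assumption \ref{as:maj} with $|\cV|\ge L-k$. A CI is \emph{honest} if it covers $\theta^*$ with probability at least $1-\alpha$ whenever Assumption \ref{as:maj} holds. We study
\begin{align*}
\ell_k^*&=\inf\{r:\text{some honest CI has }\PP(\text{length}\le r)\ge1-\alpha\text{ throughout }\cM_k\},\\
e_k^*&=\inf\{r:\text{some estimator has }\PP(|\widehat\theta-\theta^*|\le r)\ge1-\alpha\text{ throughout }\cM_k\}.
\end{align*}
The procedures in these definitions may depend on $k$ and may pool all individual records.

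\subsection{Dissimilarity measures and scores}

For two distributions $P,Q$, let $\bar P=(P+Q)/2$, let $\Eb$ be its expectation, and let $f=dQ/d\bar P-1$. Then $|f|\le1$, $\Eb f=0$ and $dP/d\bar P=1-f$. For $h,t>0$, define
\[
\cD_{h,t}(P,Q)=\Eb\min\Big\{\frac{f^2}{h^2},\frac{|f|}{t}\Big\},\qquad
\Omega(h,t)=\sup\{\theta(Q)-\theta(P):[P,Q]\subset\cP,\ \cD_{h,t}(P,Q)\le1\}.
\]
The constraint allows a perturbation of Hellinger size $h$ together with one of total variation size $t$. The function $\Omega$ is nondecreasing in both arguments. Replacing $f$ by $f/\lambda$ shows that
\begin{equation}\label{eq:scale}
\Omega(\lambda h,\lambda t)\le\lambda\,\Omega(h,t)\qquad(\lambda\ge1).
\end{equation}

\begin{Lemma}\label{lem:equiv}
If $\cP$ is convex, $N\ge1$ is an integer and $0<s\le3/4$, then
\[
\tfrac18\,\Omega(s/\sqrt N,s/N)\le\omega_N(s)\le128\,\Omega(s/\sqrt N,s/N).
\]
\end{Lemma}

A \emph{score} is a real function $\psi$ of one observation. We say that it has \emph{radius $\rho$ at scale $(h,t)$} under $P$ if
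\begin{equation}\label{eq:radius}
|\E_P\psi-\theta(P)|\le\rho,\qquad \Var_P\psi\le\rho^2/h^2,\qquad \E_P(|\psi-\E_P\psi|-\rho/t)_+\le\rho .
\end{equation}

\begin{Lemma}\label{lem:score}
If $\cP$ is convex and dominated and $0<\Omega(h,t)<\infty$, then a single score has radius $2\Omega(h,t)$ at scale $(h,t)$ under every $P\in\cP$.
\end{Lemma}

\subsection{Challenge for intervals based on site averages}

\begin{Example}\label{ex}\rm
Let $\theta$ be the mean and let $\cP$ contain all distributions with variance at most $\sigma^2$. At every site, let an observation equal $\sigma\sqrt{20n}$ with probability $1/(20n)$ and $0$ otherwise. All sites agree, and $\theta^*=\sigma/\sqrt{20n}$. Now generate the $L$ site averages and replace each site by the point mass at its average. The averages are unchanged. By Markov's inequality, with probability at least $0.9$ the new configuration satisfies the majority rule with prevailing value $0$. An honest CI based on the averages therefore contains both $0$ and $\theta^*$ with probability at least $0.9-2\alpha\ge1/2$. Its length has order at least $\sigma/\sqrt n$ for every $L$. By Corollary \ref{cor:mean}, the optimal length is smaller by the factor $L^{1/4}$.
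\end{Example}

\section{Inference by Amplified Voting}\label{sec:method}

\subsection{The amplified vote}

For an integer $T\ge1$ and $Y_1,\dots,Y_{T-1}\in[-1,1]$, put $u_i=(1-\ii TY_i)/(1+\ii TY_i)$. Define the coefficients $\widehat c_j$ and the statistic $\widehat\Pi_T$ by
\begin{equation}\label{eq:Pi}
\sum_{j\ge0}\widehat c_jz^j=\sum_{r=0}^{T-1}\prod_{i=1}^r\frac{2zu_i}{1+zu_i},\qquad
\widehat\Pi_T=\frac1T\sum_{j=0}^{T-1}\Big(1-\frac jT\Big)\mathrm{Re}\,\widehat c_j .
\end{equation}
Theorem \ref{thm:needle} shows that, for i.i.d.\ inputs, $\E\widehat\Pi_T$ is a soft indicator that $|\E Y|+\E Y^2$ is below $T^{-2}$. A test with values in $[0,1]$ can resolve only the level $T^{-1}$, as Bernoulli inputs show.

\subsection{Tuning parameters}\label{sec:tuning}

Assume $n\ge6$ and set $\kappa=\gamma/100$. Let $K$ range over the numbers $1,2,4,\dots$ not exceeding $L$; it is a guess for the number of outlying sites. For each $K$ choose $\Gamma=\Gamma_K$ with
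\[
1+\gamma\log K\le\Gamma\le K^\gamma .
\]
Let $T$ be the largest positive integer with $2T+4\le n$ and $81^{T-1}T^8\le\Gamma$. Put $B=\lfloor n/(2T+4)\rfloor$ and
\begin{equation}\label{eq:tuning}
\Nt=BT^2,\quad s=\sqrt{\frac KL},\quad v=\min\Big\{1,\frac K{\Gamma\sqrt L}\Big\},\quad h_K=\frac s{\sqrt{v\Nt}},\quad t_K=\frac s{\Nt}.
\end{equation}
Then $s\le v\le1$, $nT/12\le\Nt\le nT$, and $T\asymp\min\{n,\log(e\Gamma)\}$.

\begin{Assumption}[Scores]\label{as:score}
For each $K$, site $l$ uses a fixed score $\psi_{l,K}$. There is a known $\rho_K>0$ such that $\psi_{l,K}$ has radius $\rho_K$ at scale $(h_K,t_K)$ under $P^{(l)}$ for every $l\in\cV$.
\end{Assumption}

In dominated convex models, Lemma \ref{lem:score} supplies such scores.

\subsection{Construction of the interval}

The first two steps are carried out for each $K$.

\medskip\noindent{\bf Step 1: screening.} Each site reports the average of its score. Let $I_K$ be the interval of half-width $3L^3\rho_K/\alpha$ centered at the median of these averages. The \emph{candidates} are the points of $\rho_K\mathbb Z$ within distance $\rho_K$ of $I_K$.

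\medskip\noindent{\bf Step 2: voting.} For a candidate $a$, site $l$ transforms each observation $X$ into
\[
y=\clip_1\big(\kappa t_K\{\psi_{l,K}(X)-a\}/\rho_K\big)
\]
and forms $2T+4$ disjoint blocks of size $B$. In a block, let $S$ be the sum of the values $y$ and let $S^*$ be the largest absolute partial sum. Set
\[
J=\mathbf 1(S^*<1),\qquad Y=JS+(1-J),\qquad \mh=T^2\clip_{1+v/s}(S).
\]
From disjoint blocks, the site computes two copies of $\widehat\Pi_T$ (each from $T-1$ values of $Y$), four copies of $J$, and two copies $\mh_l,\mh_l'$ of $\mh$. It reports a vote and a dissimilarity,
\[
\Hh_l=\widehat\Pi_T\,\widehat\Pi_T'\,J_1J_2J_3J_4,\qquad Z_l=\Hh_l\,\mh_l\,\mh_l' .
\]

\noindent{\bf Step 3: aggregation.} Call $(K,a)$ \emph{certified} if
\begin{equation}\label{eq:cert}
\sum_{l=1}^L\Hh_l\ge\frac{1+\gamma}2L\qquad\text{and}\qquad U:=\sum_{l=1}^L\Big(Z_l+\frac{\Gamma}{8K}Z_l^2\Big)\le C_1K,
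\end{equation}
where $C_1=3700+60/\sqrt\alpha$. With the constant $C_2=C_2(\alpha,\gamma)$ chosen in Appendix \ref{app:cov}, report
\begin{equation}\label{eq:CI}
{\rm CI}=\bigcap_KI_K\ \cap\bigcap_{(K,a)\text{ certified}}[a-C_2\rho_K,\ a+C_2\rho_K].
\end{equation}

To see why this works, write $H_l=\E\Hh_l$ and $m_l=\E\mh_l$. At any site, $H_l\in[0,1]$ and $\E Z_l=H_lm_l^2\ge0$. The first condition in \eqref{eq:cert} forces the prevailing sites to carry some weight, and the second then forces their mean scores to be near $a$. Outlying sites cannot cancel this evidence, because their contributions are nonnegative in expectation. Those contributions are also bounded, so fewer than $K$ outlying sites cannot prevent certification near $\theta^*$.

\section{Theoretical Justification}\label{sec:theory}

The first theorem gives the property of the vote on which the method rests.

\begin{Theorem}\label{thm:needle}
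Let $Y_1,\dots,Y_{T-1}$ be i.i.d.\ copies of any random variable $Y\in[-1,1]$. Put $\delta=|\E Y|+\E Y^2$ and $\Pi_T=\E\widehat\Pi_T$. Then
\[
|\widehat\Pi_T|\le3^{T-1},\qquad0\le\Pi_T\le1,\qquad\Pi_T\ge1-2T^2\delta,\qquad T^2\delta\,\Pi_T\le12 .
\]
\end{Theorem}

The next two theorems do not require convexity.

\begin{Theorem}\label{thm:cov}
Let $n\ge6$ and let Assumptions \ref{as:maj} and \ref{as:score} hold. The interval \eqref{eq:CI} satisfies $\PP(\theta^*\in{\rm CI})\ge1-\alpha$. If at most $k\le(1/2-\gamma)L$ sites are outlying and $K$ is the least power of two exceeding $k$, then its length is at most $2C_2\rho_K$ with probability at least $1-\alpha$.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
There is a universal $c>0$ such that, for all $n\ge1$ and $0\le k<L/2$,
\[
\ell_k^*\ge c\,\Omega_k,\qquad\text{where}\quad
\Omega_k=\Omega\bigg(\max\Big\{\frac{\eps_k}{N_k},\frac1{n\sqrt L}\Big\}^{1/2},\ \frac{\sqrt{\eps_k}}{N_k}\bigg).
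\]
\end{Theorem}

Our main result shows that the two bounds meet.

\begin{Theorem}\label{thm:main}
Let $\cP$ be convex and dominated, $n\ge6$ and $0\le k\le(1/2-\gamma)L$.
\begin{enumerate}
\item[(a)] $\ell_0^*\asymp\omega_{n\sqrt L}(1/2)$.
\item[(b)] If $k\ge L^{1/2+\gamma}$ and $N=n\min\{n,\log L\}$, then
\[
\ell_k^*\asymp\omega_N\big(\sqrt{k/L}\,\big)\qquad\text{and}\qquad e_k^*\asymp\omega_N(k/L).
\]
\item[(c)] For every $k$ in the stated range, $c\,\Omega_k\le\ell_k^*\le C\log(e+k)\,\Omega_k$.
\end{enumerate}
A single honest interval of the form \eqref{eq:CI}, which does not depend on $k$, attains all these upper bounds on the length.
\end{Theorem}

An oracle that knows $\cV$ has a sample of order $nL$. An honest analyst has in effect $n\sqrt L$ observations when the sites happen to agree, and $n\min\{n,\log L\}$ when a fixed fraction of them are outlying in the least favorable way.

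\section{Applications to Multi-source Inference Problems}\label{sec:app}

Throughout this section, $n\ge6$ and $k\le(1/2-\gamma)L$.

\subsection{Means with finite variance}

\begin{Corollary}\label{cor:mean}
In the model of Example \ref{ex}, for every $0\le k\le(1/2-\gamma)L$,
\[
\ell_k^*\asymp\frac{\sigma\,\{(k+1)/L\}^{1/4}}{\sqrt{n\min\{n,\log(e+k)\}}},
\]
and one interval attains this order for all $k$.
\end{Corollary}

For the upper bound, take $\Gamma_K=K^\gamma$ and $\psi(x)=x$. Since $h_K^2\le t_K$ and $(|x|-b)_+\le x^2/b$, this score has radius $\sigma\sqrt{t_K}$, and Theorem \ref{thm:cov} applies. For the lower bound, let $t=\sqrt{\eps_k}/N_k$, let $P$ be the point mass at $0$, and obtain $Q$ by moving mass $t$ to $\sigma/\sqrt t$. The segment $[P,Q]$ lies in the model and $\Eb|f|=t$. Hence $\Omega_k\ge\sigma\sqrt t$, and Theorem \ref{thm:lower} applies.

\subsection{A density at a point}

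Let $\cP$ consist of the densities $p$ on $[0,1]$ with $|p(x)-p(x')|\le|x-x'|^\beta$, where $0<\beta\le1$, and let $\theta=p(0)$. For $h,t\le1$ put $b=\max\{h^{2/(2\beta+1)},t^{1/(\beta+1)}\}$. The score $b^{-1}\mathbf 1(x\le b)$ has radius $2b^\beta$. Conversely, perturb the uniform density by a mean-zero bump of width $b$ and height $cb^\beta$. It has $\Eb f^2\le b^{2\beta+1}$ and $\Eb|f|\le b^{\beta+1}$, so $\Omega(h,t)\ge cb^\beta$. Therefore $\ell_0^*\asymp(n\sqrt L)^{-\beta/(2\beta+1)}$ and, for $k\ge L^{1/2+\gamma}$,
\[
\ell_k^*\asymp\Big(\frac{\eps_k}{N_k}\Big)^{\beta/(2\beta+1)}+\Big(\frac{\sqrt{\eps_k}}{N_k}\Big)^{\beta/(\beta+1)} .
\]

\subsection{Average treatment effects}

As in \cite[Section 5.3]{rifl}, each site observes covariates $X$, a treatment $A\in\{0,1\}$ and an outcome $O$, which we take in $[0,1]$. Its parameter is $\int(\mu_1-\mu_0)\,dG$, where $\mu_a$ is its outcome regression in arm $a$ and $G$ is a known target covariate distribution. On a separate training sample, it fits regressions $\widehat\mu_a\in[0,1]$, propensities $\widehat e_a$ and a density ratio $\widehat w$, with $0\le\widehat w/\widehat e_a\le W$. It then uses the doubly robust score
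\[
\psi=\int(\widehat\mu_1-\widehat\mu_0)\,dG+(2A-1)\frac{\widehat w(X)}{\widehat e_A(X)}\{O-\widehat\mu_A(X)\}.
\]
Condition on the training samples, and suppose that a known $b$ bounds the bias of $\psi$ at the prevailing sites. Since $t_K\le h_K$, Assumption \ref{as:score} holds with $\rho_K=b+2Wh_K$. With $\Gamma_K=K^\gamma$, Theorem \ref{thm:cov} gives finite-sample coverage and the length bounds
\[
C\big(b+Wn^{-1/2}L^{-1/4}\big)\quad(k=0),\qquad C\big(b+W\sqrt{\eps_k/N_k}\big)\quad(k\ge L^{1/2+\gamma}).
\]
If the propensities and density ratios are known, then $b=0$. For fixed $W\ge2$ both orders are then optimal. Indeed, take a balanced trial with a binary outcome and no covariates, and apply Theorem \ref{thm:lower} with $f=h(2A-1)(2O-1)$.

\section{Conclusion and Discussion}

For linear functionals of convex models, the optimal honest length under the majority rule is determined by a two-point modulus. Attaining it requires no model for the outlying sites beyond i.i.d.\ sampling.

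Several questions remain. For general models and $0<k<L^{1/2+\gamma}$, our bounds differ by a factor $\log(e+k)$. The length guarantee needs the margin $\gamma$, although coverage does not; near a tie, even the Gaussian estimation rate changes \cite{kg}. With unequal sample sizes, the method applies with the smallest one, which may be wasteful. Finally, our constants are large and we have not studied numerical performance. A practical implementation would need to calibrate the thresholds in \eqref{eq:cert} more finely.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:equiv}}

We first record a decomposition that is also used for the lower bounds. Suppose that $\cD_{h,t}(P,Q)\le1$, and let $\Delta=\theta(Q)-\theta(P)$. Let $f_1$ and $f_2$ be $f\mathbf 1(|f|\le h^2/t)$ and $f\mathbf 1(|f|>h^2/t)$, each centered under $\bar P$. Then
\begin{equation}\label{eq:split}
f=f_1+f_2,\qquad|f_1|,|f_2|\le2,\qquad\Eb f_1^2\le h^2,\qquad\Eb|f_2|\le2t.
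\end{equation}
Let $R_{x_1,x_2}$ be the measure with density $1+x_1f_1+x_2f_2$ relative to $\bar P$. It is a distribution for real $|x_1|,|x_2|\le1/4$. For such $x$, we have $R_{x,x}\in[P,Q]$ and $\theta(R_{x,x})=\theta(\bar P)+x\Delta/2$.

Take $(h,t)=(s/\sqrt N,s/N)$ and $x=1/4$. Subadditivity of squared Hellinger distance gives $\TV(\bar P^{\otimes N},R_{x,0}^{\otimes N})\le x\sqrt Nh=s/4$. Subadditivity of total variation gives $\TV(R_{x,0}^{\otimes N},R_{x,x}^{\otimes N})\le xNt=s/4$. Hence $\omega_N(s)\ge\Delta/8$, which proves the first inequality.

For the second, let $P\ne Q$ satisfy $\TV(P^{\otimes N},Q^{\otimes N})\le s$. Define $d>0$ by $N\Eb\min\{f^2/d^2,|f|/d\}=1$. By \eqref{eq:scale}, it suffices to show that $d\le128s$. The affinity bound $1/4\le(\Eb\sqrt{1-f^2})^N\le e^{-N\Eb f^2/2}$ gives $d^2\le N\Eb f^2<4$.

Let $y=\clip_1(f/d)$. Then $fy\ge0$, $\Eb fy=d/N$ and $\E_Py^2\le2/N$. With $\lambda=1/16$, put $\phi_P=\E_Pe^{\ii\lambda y}$ and define $\phi_Q$ likewise. We have $|\phi_P|\ge1-\lambda^2/N$. The difference $\phi_Q-\phi_P=2\Eb f(e^{\ii\lambda y}-1)$ has modulus at most $2\lambda d/N$ and imaginary part at least $\lambda d/N$. So $w=\phi_Q/\phi_P-1$ satisfies $\lambda d\le N|w|\le1/2$, and $|(1+w)^N-1|\ge N|w|/2$. Therefore
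\[
2s\ge|\phi_Q^N-\phi_P^N|=|\phi_P|^N\,|(1+w)^N-1|\ge\lambda d/4 .\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:score}}

Write $\Omega=\Omega(h,t)$. For measurable $y$ with $|y|\le1/t$, set
\[
\Psi(y;P,Q)=\theta(Q)-\theta(P)-\Omega\Big\{\E_Qy-\E_Py-\frac{h^2}2(\E_Py^2+\E_Qy^2)\Big\}.
\]
The expression in braces equals $\Eb(2fy-h^2y^2)$. At $y=\clip_{1/t}(f/h^2)$ it is at least $\cD=\cD_{h,t}(P,Q)$. By \eqref{eq:scale}, $\theta(Q)-\theta(P)\le\Omega\max\{1,\cD\}$. Thus $\inf_y\Psi\le\Omega$ for every pair.

The minimax theorem of \cite{fan} states that $\min_y\sup_x\Psi=\sup_x\min_y\Psi$ when $\Psi$ is convex and lower semicontinuous in $y$ on a compact convex set and concave in $x$ on a convex set. Here the functions $y$ form a weakly compact convex subset of $L^2$ of a dominating probability measure. On this set $\Psi$ is convex and norm continuous, hence weakly lower semicontinuous. It is affine in $(P,Q)$. So a single $y$ has $\Psi(y;P,Q)\le\Omega$ for all $P,Q\in\cP$.

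Taking $P=Q$ gives $\E_Py^2\le1/h^2$. Dropping the squares shows that $\theta(P)-\Omega\E_Py$ varies by at most $\Omega$ over $\cP$. Hence $\psi=\Omega y+\text{constant}$ has bias at most $\Omega$, variance at most $\Omega^2/h^2$, and $|\psi-\E_P\psi|\le2\Omega/t$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:needle}}

Since $|u_i|=1$, the series in \eqref{eq:Pi} is dominated coefficientwise by $\sum_r\{2z/(1-z)\}^r=(1-z)/(1-3z)$. Thus $|\widehat c_j|\le3^j$ and $|\widehat\Pi_T|\le3^{T-1}$.

Let $u=(1-\ii TY)/(1+\ii TY)$ and
\[
F(z)=\E\frac{1-zu}{1+zu},\qquad|z|<1 .
\]
This function is analytic, has positive real part, and satisfies $F(0)=1$. The same is therefore true of $1/F$. By the Herglotz representation, there is a probability measure $\nu$ on the circle with
\[
\frac1{F(z)}=\int\frac{1+ze^{\ii\vartheta}}{1-ze^{\ii\vartheta}}\,d\nu(\vartheta)=1+2\sum_{j\ge1}z^j\int e^{\ii j\vartheta}d\nu(\vartheta).
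\]
As power series, $1/F=\sum_r(1-F)^r$ and $1-F=\E\{2zu/(1+zu)\}$. By independence, $\E\widehat c_j$ is the $j$th coefficient of $1/F$ for $j<T$. Consequently
\[
\Pi_T=\int\phi\,d\nu,\qquad\phi(\vartheta)=\Big|\frac1T\sum_{j=0}^{T-1}e^{\ii j\vartheta}\Big|^2\in[0,1].
\]

We compare $\phi$ with a Poisson kernel. Let $x=(T^2-1)\sin^2(\vartheta/2)$ and $q=1/(1+x)$. The formula $\phi=\sin^2(T\vartheta/2)/\{T^2\sin^2(\vartheta/2)\}$ gives $\phi\le\min\{1,1/x\}\le2q$. Also,
\[
1-\phi=\frac2{T^2}\sum_{j,j'=0}^{T-1}\sin^2\frac{(j-j')\vartheta}2\le\frac2{T^2}\sum_{j,j'=0}^{T-1}(j-j')^2\sin^2\frac\vartheta2=\frac x3,
\]
so $1-\phi\le\min\{1,x\}\le2(1-q)$. With $\Lambda=\int q\,d\nu$, we obtain $2\Lambda-1\le\Pi_T\le2\Lambda$.

The Poisson kernel at $z_0=(T-1)/(T+1)$ equals $Tq$, and
\[
T\,\frac{1-z_0u}{1+z_0u}=\frac{1+\ii T^2Y}{1+\ii Y}.
\]
Hence
\[
\Lambda=\mathrm{Re}\frac1{TF(z_0)}=\mathrm{Re}\frac1{1+(T^2-1)\zeta},\qquad\zeta=\E\frac{\ii Y}{1+\ii Y}=\ii\,\E Y+\E\frac{Y^2}{1+\ii Y}.
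\]
We have $|\zeta|\le\delta$, $\mathrm{Re}\,\zeta\ge\E Y^2/2$ and $|\mathrm{Im}\,\zeta-\E Y|\le\E Y^2/2$. The last two inequalities give $\delta\le4|\zeta|$. Since $\mathrm{Re}\,\zeta\ge0$, the denominator has modulus at least $\max\{1,(T^2-1)|\zeta|\}$. It follows that $1-\Lambda\le T^2\delta$, and that $T^2\delta\Lambda\le16/3$ for $T\ge2$. For $T=1$ the last claim of the theorem holds because $\delta\le2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cov}}\label{app:cov}

The following lemma describes one site and one fixed $a$. We omit the indices $l$ and $K$, and prove it in Appendix \ref{app:vote}.

\begin{Lemma}\label{lem:vote}
Carry out Step 2 with any $0<s\le v\le1$, and with $h=s/\sqrt{v\Nt}$ and $t=s/\Nt$.
\begin{enumerate}
\item[(a)] Under any distribution, $0\le H\le1$, $\sqrt H|m|\le60$, $\E(\Hh\mh)^2\le19\Gamma$ and $\E Z^2\le361\Gamma$.
\end{enumerate}
Suppose that the score has radius $\rho$ at scale $(h,t)$, and let $D=(\E\psi-a)/\rho$.
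\begin{enumerate}
\item[(b)] If $|D|\le2$, then $H\ge1-\gamma/4$, $|m|\le s$ and $\E Z^2\le\Gamma v^2$.
\item[(c)] If $|D|\ge4$, then ${\rm sign}(D)\,m\ge\frac12\min\{\kappa s|D|,1/2\}$.
\item[(d)] If $s|D|\ge C_0$, where $C_0$ depends only on $\gamma$, then $H\le\gamma/4$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Screening.} At a prevailing site, the average score has variance at most $\rho_K^2/(nh_K^2)\le\rho_K^2T/s^2\le\rho_K^2L^3$, because $T\le L$ and $s\ge1/L$. There are at most $L^2$ pairs $(l,K)$. By Chebyshev's inequality, with probability at least $1-\alpha/4$ all prevailing averages are within $3L^3\rho_K/\alpha$ of $\theta^*$. A median lies in the convex hull of any strict majority. So on this event, denoted by $\mathcal E$, every $I_K$ contains $\theta^*$, and every candidate satisfies
\[
D_a:=|a-\theta^*|/\rho_K\le7L^3/\alpha .
\]
We will choose $L_0=L_0(\alpha,\gamma)$ and then $C_2\ge7L_0^3/\alpha$. For $L<L_0$, both conclusions hold on $\mathcal E$. From now on, $L\ge L_0$.

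\medskip\noindent{\bf Concentration.} Fix $K$ and a deterministic grid point $a$. Since $|\Hh_l|\le\sqrt\Gamma\le L^{1/4}$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\PP\Big(\Big|\sum_l(\Hh_l-H_l)\Big|\ge\frac{\gamma L}4\Big)\le\tau_L:=2e^{-\gamma^2\sqrt L/32}.
\end{equation}
Let $\lambda=\Gamma/(8K)$. We have $|Z_l|\le4\sqrt\Gamma(v/s)^2\le4K/\Gamma$, so $|\lambda Z_l|\le1/2$. The elementary inequality $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ gives $\E e^{-\lambda U}\le\exp(-\lambda\sum_l\E Z_l)$. Therefore
\begin{equation}\label{eq:lowtail}
\PP(U\le C_1K)\le\exp\Big\{-\lambda\Big(\sum_lH_lm_l^2-C_1K\Big)\Big\}.
\end{equation}

\noindent{\bf Coverage.} Let $C_2<D_a\le7L^3/\alpha$. At each prevailing site, the quantity $D$ in Lemma \ref{lem:vote} has the sign of $\theta^*-a$, and $|D|\ge D_a-1\ge\max\{4,D_a/2\}$. There are two cases.

\emph{Case 1: $\sum_{l\in\cV}H_l\le\gamma L/4$.} Then $\sum_lH_l\le(1/2+\gamma/4)L$. By \eqref{eq:hoef}, the first condition in \eqref{eq:cert} holds with probability at most $\tau_L$.

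\emph{Case 2: $\sum_{l\in\cV}H_l>\gamma L/4$.} Some prevailing site has $H_l>\gamma/4$, so $sD_a\le2C_0$ by Lemma \ref{lem:vote}(d). Part (c) then gives
\begin{equation}\label{eq:signal}
{\rm sign}(\theta^*-a)\,m_l\ge c\,sD_a\qquad\text{for all }l\in\cV .
\end{equation}
The outlying sites contribute nonnegative terms, so $\sum_lH_lm_l^2\ge cLs^2D_a^2=cKD_a^2$. For large $C_2$, \eqref{eq:lowtail} bounds the probability of the second condition by $e^{-c\Gamma_KD_a^2}$.

Sum over the grid points and over $K=2^j$, using $\Gamma_K\ge1+\gamma j\log2$. The probability that any of these points satisfies \eqref{eq:cert} is at most $CL^4\tau_L+Ce^{-cC_2^2}$. Choose $L_0$ so that the first term, and $\tau_L$ itself, are at most $\alpha/4$ for $L\ge L_0$. Then choose $C_2$ so that the second term is at most $\alpha/4$. Together with $\mathcal E$, this proves coverage.

\medskip\noindent{\bf Length.} Let $K$ be the least power of two exceeding $k$; then $K\le L$. Let $a$ be a grid point nearest to $\theta^*$. It is a candidate on $\mathcal E$, and Lemma \ref{lem:vote}(b) applies at every prevailing site. Thus
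\[
\sum_lH_l\ge(1/2+\gamma)(1-\gamma/4)L\ge(1/2+3\gamma/4)L,
\]
and the first condition fails with probability at most $\tau_L$. Since $\Gamma^2\le K$,
\[
\sum_l\E Z_l\le3600k+Ls^2\le3601K,\qquad\sum_l\E Z_l^2\le361\Gamma k+\Gamma Lv^2\le362K^2/\Gamma .
\]
Hence $\E U\le3700K$ and $\Var\,U\le\frac94\sum_l\E Z_l^2\le815K^2$. By Chebyshev's inequality, the second condition fails with probability at most $\alpha/4$. So $(K,a)$ is certified with probability at least $1-\alpha$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:vote}}\label{app:vote}

Let $p=\E J$ and $\delta=|\E Y|+\E Y^2$. Then $\delta\ge1-p$, $H=p^4\Pi_T^2\in[0,1]$, and $\E\Hh^2\le81^{T-1}p^4$.

\medskip\noindent{\bf Proof of (a).} We may assume that $p>0$. Follow the partial sums in a block, and restart whenever they have moved by at least $1$ since the previous restart. Let $G$ be the number of restarts. The increments are i.i.d., so $\PP(G\ge r)\le(1-p)^r$. Hence $\E G\le(1-p)/p$ and $\E G^2\le2/p^2$.

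If $G=0$, then $|S|<1$ and $Y=S$. Otherwise $|S|\le2G+1\le3G$, since the increments are bounded by $1$. For $S'$ equal to either $S$ or $\clip_{1+v/s}(S)$, we therefore have $|S'-Y|\le4G$. It follows that $p|\E S'|\le5\delta$ and $p^2\E S^2\le19$. Theorem \ref{thm:needle} yields
\begin{equation}\label{eq:sixty}
\sqrt H\,T^2|\E S'|\le5T^2\delta\,\Pi_T\le60 .
\end{equation}
The second moment bounds follow from $\E\mh^2\le19T^4/p^2$, the independence of the blocks, and $81^{T-1}T^8\le\Gamma$.

\medskip\noindent{\bf Proof of (c).} Put $\xi=t(\psi-\E\psi)/\rho$, so that $y=\clip_1(\kappa\xi+\kappa tD)$. By \eqref{eq:radius}, $\E\xi^2\le v/\Nt$ and $\E(|\xi|-1)_+\le t$. Clipping is a contraction, so $\Var\,S\le\kappa^2v/T^2$. If $\kappa t|D|\le1/2$, clipping changes $\kappa\xi+\kappa tD$ by at most $\kappa(|\xi|-1)_+$. In that case
\begin{equation}\label{eq:meany}
|\E y-\kappa tD|\le\kappa t,\qquad\text{that is,}\qquad|T^2\E S-\kappa sD|\le\kappa s .
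\end{equation}
Suppose that $\kappa s|D|\le1/2$. Then \eqref{eq:meany} holds and $|\E S|\le1$. Clipping at $1+v/s$ changes $S$ by at most $(|S-\E S|-v/s)_+\le(s/v)(S-\E S)^2$. Hence
\begin{equation}\label{eq:meanm}
|m-\kappa sD|\le2\kappa s .
\end{equation}
This proves (c) when $\kappa s|D|\le1/2$. For a fixed distribution of $\xi$, both $m$ and $\E y$ are nondecreasing in $D$, which gives the remaining case.

\medskip\noindent{\bf Proof of (b).} By \eqref{eq:meanm}, $|m|\le4\kappa s\le s$. Doob's inequality and \eqref{eq:meany} give
\[
\E(S^*)^2\le2(\E S)^2+8\,\Var\,S\le26\kappa^2v/T^2 .
\]
In particular $\E\mh^2\le T^2v$, so $\E Z^2\le\Gamma v^2$. Pointwise, $1-J\le(S^*)^2$, $Y^2\le(S^*)^2$ and $|Y-S|\le2(S^*)^2$. Thus $p\ge1-26\kappa^2$ and $T^2\delta\le3\kappa+78\kappa^2\le4\kappa$. By Theorem \ref{thm:needle}, $\Pi_T\ge1-8\kappa$. Hence $H\ge1-18\kappa\ge1-\gamma/4$.

\medskip\noindent{\bf Proof of (d).} Let $A=1+120/\sqrt\gamma$ and $C_0=2A^2/\kappa$. By \eqref{eq:meany} and monotonicity,
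\[
T^2|\E S|\ge\min\{\kappa s|D|,\Nt/2\}-1 .
\]
If $\Nt\ge2A$, the right side is at least $A-1$, and \eqref{eq:sixty} gives $H\le\gamma/4$. If $\Nt<2A$, then $\kappa t|D|\ge A$, and
\[
H\le p\le\PP(|y|<1)\le\PP(\kappa|\xi|>A-1)\le\gamma/4 .\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $(h,t)$ be the arguments of $\Omega_k$. Take a segment $[P,Q]\subset\cP$ with $\cD_{h,t}(P,Q)\le1$ and $\Delta=\theta(Q)-\theta(P)>0$. We use \eqref{eq:split} and the measures $R_{x_1,x_2}$. All densities are relative to $\bar P$.

For a bounded real function $g$ of $n$ observations and a complex density $z$, write $G(z)=\int g\,z^{\otimes n}d\bar P^{\otimes n}$. Call $g$ \emph{admissible} if $|g|\le2(k+1)$ and $|G(z)|\le1$ for every probability density $z$. The next lemma, proved in Appendix \ref{app:growth}, shows that no vote can be amplified beyond the sample size $N_k$.

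\begin{Lemma}\label{lem:growth}
If $g$ is admissible, $\Eb z=1$ and $\Eb|z|\le1+2/N_k$, then $|G(z)|\le e^4$.
\end{Lemma}

\noindent{\bf Hiding a signed measure.} Let $\mu\ll\bar P^{\otimes n}$ be a signed measure of total mass zero, and let $\|\mu\|_*$ be the supremum of $\int g\,d\mu$ over admissible $g$. Let $\mathcal F$ be the set of finite mixtures of $n$-fold powers of distributions dominated by $\bar P$. We claim that if $\|\mu\|_*\le\beta$ with $\beta>0$, then there are $E,E'\in\mathcal F$ with
\begin{equation}\label{eq:hide}
\|\mu-\beta(E-E')\|_1\le2\beta/(k+1).
\end{equation}
Consider the convex subset $\{E-E'+r:E,E'\in\mathcal F,\ \|r\|_1\le1/(k+1)\}$ of $L^1(\bar P^{\otimes n})$. If $\mu/\beta$ is in its closure, then \eqref{eq:hide} holds. Otherwise the Hahn--Banach theorem gives a $g$ whose integral is at most $1$ on this set and exceeds $1$ at $\mu/\beta$. Then $|g|\le k+1$, and $G$ varies by at most $1$ over probability densities. So $g-G(1)$ is admissible and has integral greater than $\beta$ under $\mu$, a contradiction.

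\medskip\noindent{\bf A random site.} Let $\eta=1/80$, and let $b\le1/8$ be a small universal constant. Let $\xi_1,\xi_2$ be independent, each equal to $\eta b$ with probability $1-\eta$ and to $-(1-\eta)b$ otherwise. They have mean zero. Define
\[
M_0=\bar P^{\otimes n},\qquad M_1=\E R_{\xi_1,0}^{\otimes n},\qquad M_2=\E R_{\xi_1,\xi_2}^{\otimes n}.
\]
Fix an admissible $g$ and a real $|x_1|\le b$. For complex $|x|\le\eps_k^{-1/2}$,
\[
\Eb|1+x_1f_1+xf_2|\le1+2t|x|\le1+2/N_k .
\]
By Lemma \ref{lem:growth} and Cauchy's estimate, the $j$th coefficient of the polynomial $x\mapsto G(1+x_1f_1+xf_2)$ is at most $e^4\eps_k^{j/2}$ in modulus. Averaging over $x=\xi_2$ removes the linear term. Hence $\|M_2-M_1\|_*\le2e^4b^2\eps_k$.

We next compare $M_1$ with $M_0$. If $h^2=\eps_k/N_k$, then on the same disc
\[
\Eb|1+xf_1|\le(1+|x|^2h^2)^{1/2}\le1+2/N_k,
\]
and the same argument gives $\|M_1-M_0\|_*\le2e^4b^2\eps_k$. If instead $h^2=1/(n\sqrt L)$, then
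\[
\chi^2(M_1\|M_0)=\E(1+\xi_1\xi_2\Eb f_1^2)^n-1\le\E\exp(n\xi_1\xi_2\Eb f_1^2)-1\le b^4/L .
\]
In either case there is $M\in\{M_0,M_1\}$ with
\[
\chi^2(M\|M_0)\le b^4/L,\qquad\|M_2-M\|_*\le\beta:=4e^4b^2\eps_k .
\]

\noindent{\bf Two random configurations.} Apply \eqref{eq:hide} to $\mu=M_2-M$, and set
\[
W_0=\frac{M_0+\beta E}{1+\beta},\qquad W=\frac{M+\beta E}{1+\beta},\qquad W_2=\frac{M_2+\beta E'}{1+\beta}.
\]
By convexity, $\chi^2(W\|W_0)\le b^4/L$. By \eqref{eq:hide}, $\TV(W,W_2)\le\beta/(k+1)$. Since $L\beta/(k+1)=4e^4b^2$, we can choose $b$ so that
\[
\TV(W_0^{\otimes L},W_2^{\otimes L})\le\eta\qquad\text{and}\qquad\beta\le L\beta/(k+1)\le\eta .
\]
Both $W_0^{\otimes L}$ and $W_2^{\otimes L}$ arise by drawing the site distributions independently and then sampling i.i.d.\ within each site.

Under $W_2^{\otimes L}$, each site has distribution $R_{\eta b,\eta b}\in\cP$ with probability at least $1-3\eta$. By Markov's inequality, these sites form a majority with probability at least $1-6\eta$. An honest CI therefore contains $\theta(\bar P)+\eta b\Delta/2$ with probability at least $1-\alpha-6\eta$ under $W_2^{\otimes L}$, and at least $1-\alpha-7\eta$ under $W_0^{\otimes L}$.

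Under $W_0^{\otimes L}$, with probability at least $1-\eta$, all but at most $k$ sites have distribution $\bar P$. So with probability at least $1-2\alpha-8\eta\ge1/2$, the configuration lies in $\cM_k$ and the CI contains both $\theta(\bar P)$ and $\theta(\bar P)+\eta b\Delta/2$. At some fixed configuration in $\cM_k$, its length is thus at least $\eta b\Delta/2$ with probability at least $1/2>\alpha$. Taking the supremum over $P,Q$ proves the theorem. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Define $\sigma\ge0$ by $\cosh\sigma=\Eb|z|$, so that $\sigma\le2/\sqrt{N_k}$. If $\sigma=0$, then $z$ is a probability density and there is nothing to prove. Otherwise write $z=(z_1+\ii z_2)^2$ with $z_1,z_2$ real and measurable. The identity $\Eb z=1$ gives $\Eb z_1z_2=0$ and $\Eb z_1^2-\Eb z_2^2=1$. Thus $z_1=e_1\cosh(\sigma/2)$ and $z_2=e_2\sinh(\sigma/2)$, with $e_1,e_2$ orthonormal in $L^2(\bar P)$. Put
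\[
p_\varphi=\{e_1\cos(\varphi/2)+e_2\sin(\varphi/2)\}^2,\qquad\Phi(\varphi)=G(p_\varphi).
\]
For real $\varphi$, $p_\varphi$ is a probability density, and $p_{\ii\sigma}=z$. Hence $\Phi$ is a trigonometric polynomial of degree at most $n$, bounded by $1$ on the real line. The maximum principle gives $|\Phi(\ii\sigma)|\le e^{n\sigma}$. This is at most $e^2$ if $N_k=n^2$.

Suppose that $N_k=n\ell$ with $\ell=\log(e+k)$. Since $\Eb|p_\varphi|=\cosh(\mathrm{Im}\,\varphi)$,
\[
|\Phi(\varphi)|\le2(k+1)\cosh^n(\mathrm{Im}\,\varphi)\le\exp\{2\ell+n(\mathrm{Im}\,\varphi)^2/2\}.
\]
At height $\tau=2\sqrt{\ell/n}\ge\sigma$ this bound is $e^{4\ell}$. Hadamard's three-lines theorem gives $|\Phi(\ii\sigma)|\le e^{4\ell\sigma/\tau}\le e^4$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:scale}, the function $\Omega$ is identically zero, identically infinite, or everywhere positive and finite. In the first case $\theta$ is constant, and in the second only the lower bounds need proof. For the upper bounds we assume the third case.

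\medskip\noindent{\bf Confidence intervals.} The lower bound $\ell_k^*\ge c\,\Omega_k$ is Theorem \ref{thm:lower}. For the upper bounds, take $\Gamma_K=K^\gamma$ if $K>L^{1/2+\gamma}$, and $\Gamma_K=1+\gamma\log K$ otherwise. Lemma \ref{lem:score} gives Assumption \ref{as:score} with $\rho_K=2\Omega(h_K,t_K)$. In Theorem \ref{thm:cov} we have $K\asymp k+1$, and by \eqref{eq:tuning},
\[
h_K^2=\frac1{\Nt}\max\Big\{\frac KL,\frac{\Gamma}{\sqrt L}\Big\},\qquad t_K=\frac{\sqrt{K/L}}{\Nt}.
\]
If $K>L^{1/2+\gamma}$, the maximum equals $K/L$ and $\Nt\asymp N_k$. Then $\rho_K\le C\Omega_k$ by \eqref{eq:scale}. Otherwise $\Nt\ge n/12$ and $\Gamma\le C\log(e+k)$. Then $h_K$ and $t_K$ are at most $C\log(e+k)$ times the corresponding arguments of $\Omega_k$, so $\rho_K\le C\log(e+k)\Omega_k$.

This proves (c), and it gives $\ell_k^*\asymp\Omega_k$ for $k=0$ and for $k\ge L^{1/2+\gamma}$. By Lemma \ref{lem:equiv} and \eqref{eq:scale}, $\Omega_0\asymp\omega_{n\sqrt L}(1/2)$. For $k\ge L^{1/2+\gamma}$ we have $N_k\asymp N$ and $\eps_k/N_k\ge c/(n\sqrt L)$, so $\Omega_k\asymp\omega_N(\sqrt{k/L})$.

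\medskip\noindent{\bf Upper bound for estimation.} Let $k\ge L^{1/2+\gamma}$, and keep the corresponding $K$ and $\Gamma=K^\gamma$. Run Steps 1 and 2 with $s=K/L$, $v=1$ and a score of radius $\rho=2\Omega(s/\sqrt{\Nt},s/\Nt)$. Accept a candidate if it satisfies the first condition in \eqref{eq:cert} and $|V|\le C_1K$, where $V=\sum_l\Hh_l\mh_l$. Report the smallest accepted candidate, or the median from Step 1 if there is none.

The screening argument and the case $L<L_0$ in Appendix \ref{app:cov} are unchanged, so let $L\ge L_0$. By Lemma \ref{lem:vote}(a), $\Var\,V\le19\Gamma L\le19K^2$, and the outlying sites contribute at most $60k$ to $|\E V|$. At the grid point nearest to $\theta^*$, part (b) gives $|\E V|\le61K$. This point satisfies both conditions with probability at least $1-\tau_L-\alpha/8$.

Consider a grid point with $D_a>C_2$. In Case 1 it is accepted with probability at most $\tau_L$. In Case 2, \eqref{eq:signal} gives $|\E V|\ge cKD_a-60K$, so Chebyshev's inequality bounds the probability by $C/D_a^2$ once $C_2$ is large. These probabilities sum to at most $CL^3\tau_L+C/C_2$. After enlarging $L_0$ and then $C_2$, the error is at most $C_2\rho$ with probability at least $1-\alpha$. Finally, $\rho\asymp\omega_N(k/L)$ by Lemma \ref{lem:equiv} and \eqref{eq:scale}.

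\medskip\noindent{\bf Lower bound for estimation.} Follow Appendix \ref{app:lower} with $(h,t)=(\eps_k/\sqrt{N_k},\eps_k/N_k)$. The two polynomials considered there are now bounded by $e^4$ on the disc $|x|\le1/\eps_k$. Cauchy's estimate, with the linear terms retained, gives
\[
\|R_{b,b}^{\otimes n}-\bar P^{\otimes n}\|_*\le\beta:=4e^4b\,\eps_k .
\]
Choose $b$ with $4e^4b\le\eta$, and apply \eqref{eq:hide}. The site laws $(\bar P^{\otimes n}+\beta E)/(1+\beta)$ and $(R_{b,b}^{\otimes n}+\beta E')/(1+\beta)$ have $L$-fold products within total variation distance $\eta$. Each generates a configuration in $\cM_k$ with probability at least $1-\eta$, with prevailing values $\theta(\bar P)$ and $\theta(\bar P)+b\Delta/2$ respectively. If $e_k^*<b\Delta/4$, an estimator would distinguish them well enough to force $2(1-\alpha-\eta)\le1+\eta$, which is false. Hence $e_k^*\ge(b/4)\,\Omega(h,t)\ge c\,\omega_N(k/L)$. \hfill$\square$

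\end{document}
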